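# How much can a network achieve? A square-root law for strategic experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies network design in the bandit game of Wuggenig (2015), where news crosses one undirected link per period. We optimize over all networks and over equilibria. With hidden efforts we admit all Nash equilibria. With observed efforts we admit all pure Nash equilibria in which unsuccessful experimentation stops in finite time. With free links and many agents, the complete network is suboptimal exactly when the prior lies strictly between the single-agent and the myopic cut-off. For these priors we determine the highest per capita welfare of a large population up to one period of discounting. We also find the exact number of periods needed for nearly certain learning. As the population grows and then periods become short, optimal welfare converges to the geometric mean of the first best and of welfare in the complete network. This value is approached by a large passive core with a few long paths attached, at whose ends the experiments take place.

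Key Words: Strategic Experimentation, Network Design, Free-Riding
JEL codes: C73, D83, D85

*"Make haste slowly."* Augustus, according to Suetonius

## 1 Introduction

An organization that wants to evaluate a new method needs some members to try it and all the others to hear the result. These needs conflict. The channels that carry results away from an experimenter also bring her the results of others, and someone who expects to hear soon has little reason to pay for a trial. It may therefore be useful to keep some people far apart.

Wuggenig (2015) makes this point in a discrete-time version of the exponential bandit game of Keller, Rady and Cripps (2005). Her main welfare result (Proposition 7) shows that the star can beat the complete network even when links are free. It compares three networks, uses Markov equilibria that treat symmetric positions alike, and concerns priors at which one round of failures ends experimentation. Her Proposition 8 adds one asymmetric equilibrium of the complete network. On her interval of pessimistic priors, the advantage of the star accrues entirely to its hub and so vanishes per capita as the population grows. This leaves open whether the complete network loses once its best equilibrium is played, how much the best network can gain, and what that network looks like.

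We address these questions for all networks and all priors. Efforts may be observed, as in Wuggenig's model, or hidden. With observed efforts we admit every pure Nash equilibrium in which experimentation stops in finite time absent a breakthrough. Such equilibria may be asymmetric and history dependent. With hidden efforts we admit every Nash equilibrium. All results below refer to these equilibria.

Let $\delta$ be the discount factor and $\pi$ the success probability of a full experiment. The priors of interest lie between the single-agent and the myopic cut-off. We index them by a number $x\in(0,1)$ and normalize payoffs so that the first best of a large population is $\delta$ per capita. Our main result, Proposition 6, shows that the highest per capita welfare $W$ of a large population satisfies

$$\delta M\le W\le M,\qquad M=\max\{\sqrt x,\ \pi+(1-\pi)x\}.$$

Moreover, $W$ strictly exceeds $\delta(\pi+(1-\pi)x)$, which bounds welfare in the complete network. For all other priors the complete network is optimal in large populations. When periods are short, the complete network yields $x$, the best network $\sqrt x$, and the first best $1$. We also quantify the trade-off between speed and precision: almost everybody can learn almost surely within $t$ periods if and only if $x\ge\delta^{2t-1}$.

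The square root has a simple origin. If the bulk of the population first hears from experimenters after $r$ periods, it earns at most $\delta^r$. Since links work in both directions, those experimenters hear everything the population knows after about $r$ further periods. They are willing to work only if this prospect is worth at most about $x$. The payoff of the population is therefore bounded both by $\delta^r$ and, roughly, by $x/\delta^r$. The upper bound has to extend this reasoning to equilibria in which later experiments reward earlier ones. The lower bound has to prevent the agents who relay news from experimenting themselves.

Apart from Wuggenig (2015), the closest work is Board and Meyer-ter-Vehn (2024). In their continuous-time model agents see their neighbors' successes, and welfare in large random networks is single-peaked in density. At its peak it reaches a second-best benchmark that bounds the payoff of the worst-off agent. Their transmission technology differs from ours, so neither set of results implies the other. The counterpart of their benchmark here is $\delta x$ (Proposition 2). We show that average welfare can exceed it by an arbitrarily large factor, and we bound that average over all graphs. Manso and Pourbabaee (2026) study a two-period game on random graphs, where large-population welfare is eventually flat in connectivity at intermediate priors.

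Several ideas that we use come from elsewhere. The cut-off form of best responses is a discrete-time analogue of a result of Board and Meyer-ter-Vehn (2024). Examining the last experiment is familiar from the analysis of public payoffs in Heidhues, Rady and Strack (2015). Bimpikis and Drakopoulos (2014) show that a designer can mitigate free-riding by delaying disclosure. Bramoullé and Kranton (2007) study equilibria in which mutually unlinked specialists provide a public good. Sgroi (2002) and Immorlica, Mao, Slivkins and Wu (2018) isolate early movers for the benefit of later ones. In those two sequential models information flows in one direction only, so the constraint behind the square root is absent.

Section 2 sets up the model, and Section 3 derives bounds that hold in every network. Section 4 treats the complete network and Section 5 the networks that improve on it. Section 6 contains the welfare analysis. Section 7 discusses the limits of the results. Proofs are in the Appendix.

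## 2 Model

### 2.1 The bandit

There are $n\ge2$ agents and periods $t=1,2,\dots$. The state $\theta\in\{0,1\}$ is good ($\theta=1$) with prior probability $p\in(0,1)$. In each period agent $i$ puts effort $\phi_i(t)\in[0,1]$ into a risky arm. This yields the expected payoff $\phi_i(t)E_\theta$, where $E_0<0<E_1$. It produces a *breakthrough* with probability $\theta\pi\phi_i(t)$, where $\pi\in(0,1)$, independently across agents and periods given the state and efforts. With discount factor $\delta\in(0,1)$, the agent's normalized payoff is

$$u_i=\frac{1-\delta}{pE_1}\,E\Big[\sum_{t\ge1}\delta^{t-1}\phi_i(t)E_\theta\Big].$$

Define

$$\ell=\frac{(1-p)|E_0|}{pE_1},\qquad \beta=\frac{\delta\pi}{1-\delta},\qquad x=1-\frac{\ell-1}{\beta}.$$

The index $x$ increases in $p$. It equals $0$ at the single-agent cut-off $p^a$ and $1$ at the myopic cut-off $p^m$, where

$$p^a=\frac{|E_0|}{|E_0|+(1+\beta)E_1},\qquad p^m=\frac{|E_0|}{|E_0|+E_1}.$$

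### 2.2 The network and the flow of information

A network $g$ is an undirected graph on the agents. For $i\ne j$, let $d_{ij}\in\{1,2,\dots,\infty\}$ be their distance, and put $d_{ii}=1$. The triangle inequality $d_{ik}\le d_{ij}+d_{jk}$ remains valid with this convention.

Reports are truthful and are relayed automatically. The report on agent $j$'s period $t$ is available to agent $i$ from the start of period $t+d_{ij}$. We consider two regimes.

- With *observed efforts*, a report states the effort and its outcome. This is the model of Wuggenig (2015).
- With *hidden efforts*, only breakthroughs are reported.

### 2.3 Strategies and equilibrium concept

Full effort is optimal for an agent who knows of a breakthrough, and we make this part of every strategy. Given a strategy profile, agent $i$'s *schedule* $a_i=(a_i(1),a_i(2),\dots)$ lists the efforts she exerts if no breakthrough ever occurs. A pair $(i,t)$ with $a_i(t)>0$ is an *experiment*.

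An *open-loop* strategy follows a fixed schedule until news of a breakthrough arrives. Against open-loop opponents, reports on efforts reveal nothing before such news arrives. Hence the open-loop Nash equilibria of the two regimes coincide. With hidden efforts, a mixed strategy amounts to a random schedule.

**Definition.** With observed efforts, an *admissible* equilibrium is a pure Nash equilibrium with finitely many experiments. With hidden efforts, every Nash equilibrium is admissible.

The profiles studied by Wuggenig (2015) are pure and have finitely many experiments. All equilibria that we construct for our lower bounds are open-loop, so behavior depends only on the date and on whether the agent's belief equals one.

### 2.4 Payoffs

From now on, $P$ and $E$ are conditional on $\theta=1$. Take independent uniform variables $\omega_{jt}$ on $[0,1]$, and let a breakthrough occur at $(j,t)$ if $\omega_{jt}<\pi\phi_j(t)$. Call $(j,t)$ *lucky* if $\omega_{jt}<\pi a_j(t)$, and set

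$$R_i=\min\{t-1+d_{ij}:\ (j,t)\text{ is lucky}\},$$

with $\min\emptyset=\infty$ and $\delta^\infty=0$. Agent $i$ knows of a breakthrough at the start of period $t$ if and only if $R_i<t$ (see the Appendix). Thus $R_i$ is the number of periods she needs to learn that the state is good, and

$$u_i=E\delta^{R_i}-(1-\delta)\sum_{t\ge1}\delta^{t-1}E\big[a_i(t)\big(\ell-\mathbf 1\{R_i\ge t\}\big)\big].\tag{1}$$

For $p<p^m$ we have $(1-\delta)(\ell-1)=\delta\pi(1-x)>0$, and so

$$u_i\le E\delta^{R_i}-(1-x)\,\pi\sum_{t\ge1}\delta^{t}Ea_i(t)\le\delta.\tag{2}$$

A planner approaches $\delta$ per capita by having a large number, but a vanishing share, of the agents experiment in period 1 on the complete network. We therefore call $\delta$ the first best.

## 3 The Single Agent and the Last Experiment

### 3.1 Best responses

Suppose that the other agents use open-loop strategies, or that efforts are hidden. Let $Z_i$ be defined like $R_i$ but without $i$'s own experiments. Then $w_i=E\delta^{Z_i}$ is her payoff from pure free-riding. Put

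$$G(t)=P(Z_i\ge t),\qquad H(t)=G(t)+\pi\sum_{h\ge1}\delta^hG(t+h),\qquad \gamma(t)=(1-\pi)^{t-1}H(t)-\ell .$$

The function $H$ is positive and nonincreasing, so $\gamma$ decreases strictly to $-\ell$. Let $\tau$ be the number of periods with $\gamma(t)>0$.

Summing a geometric series gives, for any random $Y\in\{1,2,\dots,\infty\}$,

$$P(Y\ge t)+\pi\sum_{h\ge1}\delta^hP(Y\ge t+h)-\ell\ \le\ \beta\big(x-E\delta^{(Y-t)^+}\big),\tag{3}$$

with equality at $t=1$. In particular, $\gamma(1)=\beta(x-w_i/\delta)$.

**Lemma 1.** *A schedule $a$ is a best response if and only if $a(t)=1$ for $t\le\tau$ and $a(t)>0$ for at most one $t>\tau$, which must then satisfy $(1-\pi)^\tau H(t)=\ell$. Moreover:*

*(a) A best response has $a(t)=0$ whenever $E\delta^{(Z_i-t)^+}>x$.*

*(b) Let $0<x<1$. If $w_i<\delta x$, every best response has $a(1)=1$. If $w_i>\delta x$, the only best response is $a\equiv0$. If $w_i=\delta x$, the best responses are the schedules $(\alpha,0,0,\dots)$ with $\alpha\in[0,1]$.*

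*(c) Every network has an open-loop equilibrium, and every open-loop equilibrium is admissible.*

### 3.2 Bounds for arbitrary networks

With observed efforts Lemma 1 does not apply in general, because an agent may experiment in order to keep others working. We therefore start from the first experiment that reaches a given agent and follow its influence forward, until we find an experiment that influences no other. This last experiment must pay for itself. It may take place far away, but then it takes place correspondingly late.

**Lemma 2.** *Let $0<x<1$. Fix a network, an admissible equilibrium and an agent $i$ with $P(R_i<\infty)>0$. Let $\rho$ be the smallest value that $R_i$ takes with positive probability. There are a random variable $R_i'\ge R_i$ and an event $A$, independent of $R_i'$, such that $P(A)\le\pi$, $R_i=R_i'$ outside $A$, and*

$$E\delta^{R_i'}\le x\delta^{1-\rho}.$$

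*If the network is connected with diameter $D$, then also $E\delta^{R_i'}\le x\delta^{2-D}$.*

Define

$$B=\max_{r\ge1}\Big[\pi\delta^r+(1-\pi)\min\{\delta^r,x\delta^{1-r}\}\Big],\qquad \varepsilon(t)=\big(1-x\delta^{1-2t}\big)^+ .$$

**Proposition 1.** *Let $0<x<1$. For every $n$, every network, every admissible equilibrium and every agent $i$:*

*(i) $u_i\le B$;*

*(ii) $P(R_i>t)\ge(1-\pi)\varepsilon(t)$ for all $t\ge1$;*

*(iii) if the network is connected with diameter $D$, then $u_i\le E\delta^{R_i}\le\delta\big(\pi+(1-\pi)x\delta^{1-D}\big)$.*

## 4 The Complete Network

Let $W_n^g$ be the supremum of $\frac1n\sum_iu_i$ over the admissible equilibria of network $g$, and let $c$ denote the complete network.

**Proposition 2.** *Let $0<x<1$.*

*(i) $W^c_n\le\delta(\pi+(1-\pi)x)$ for all $n$, and $W_n^c\ge\delta x$ for large $n$.*

*(ii) In an open-loop equilibrium of any network, an agent who experiments earns at most $\delta x$.*

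Part (ii) explains why the three networks compared by Wuggenig (2015) offer so little. In a symmetric open-loop equilibrium of the complete network or the ring, everybody experiments and earns at most $\delta x$. The same bound holds for experimenting peripheral agents in the star. A substantial gain requires that a substantial share of the population does not experiment.

Even in small groups, the best equilibrium of the complete network can be beaten.

**Proposition 3.** *Suppose that $n>2+\frac1{1-\pi}+\frac{\delta^2\pi}{1-\delta}$. There is $\eta>0$ such that, for $x\in[\delta\pi,\delta\pi+\eta)$, deleting one link from the complete network strictly raises $W_n^g$.*

## 5 The Spider Network

A *spider* consists of a nonempty, completely linked *core* and $m$ *legs*. A leg of length $r$ is a path of $r$ agents. Its first agent is linked to all core agents, and its last agent is called the *tip*. The spider is *braced* if the first agents of the legs are also linked to each other. Tips are at distance $r$ from the core. They are at distance $2r$ from each other, or $2r-1$ in a braced spider.

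**Proposition 4.** *Let $0<x<1$ and $t\ge1$. For large $n$ there is a spider, possibly braced, with $O(\log n)$ agents outside the core and with an open-loop equilibrium in which*

- *only the tips experiment, and only in period 1;*
- *every core agent has $P(R_i>t)\le\varepsilon(t)+1/n$.*

A core agent thus earns at least $\delta^t(1-\varepsilon(t))-1/n$. The best choice of $t$ gives, in the limit,

$$S=\max_{t\ge1}\min\{\delta^t,\ x\delta^{1-t}\}.$$

**Remark 1.** For large $n$, the hypothesis of Lemma 1(a) holds in these equilibria for every agent and every period after the first, even if the experiment of one tip is disregarded. Zero effort from period 2 on therefore remains optimal for uninformed agents after any deviation by a single agent.

When one experiment is very informative, it pays to keep one experimenter next to the core. We call the single agent on an additional leg of length one a *volunteer*.

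**Proposition 5.** *Let $0<x<1$ and $\pi\ge\sqrt x/(1+\sqrt x)$. Let $r$ be the smallest positive integer with $\delta^r\le x$. For large $n$, a spider with $O(\log n)$ legs of length $r$ and one volunteer has an open-loop equilibrium in which every core agent earns at least $\pi\delta+(1-\pi)\delta^r-1/n$.*

## 6 Welfare Analysis

Links are free. Let $W_n=\max_gW^g_n$, and call $g$ *optimal* if $W_n^g=W_n$. Recall that $M=\max\{\sqrt x,\ \pi+(1-\pi)x\}$. The following is our main result.

**Proposition 6.** *Fix $\delta,\pi\in(0,1)$ and either regime, and consider admissible equilibria. For $p\in(p^a,p^m)$ the limit $W=\lim_nW_n$ exists, and the following statements hold.*

*(i) Optimal welfare satisfies*

$$\max\{S,\ \delta M\}\ \le\ W\ \le\ B\ \le\ \min\{M,\ S+\pi(\delta-S)\}.$$

*The bound $W_n\le B$ holds for every $n$. The networks of Section 5 attain the lower bound up to $O(\log n/n)$.*

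*(ii) $W>\delta(\pi+(1-\pi)x)\ge W^c_n$. Hence, for large $n$, the complete network falls short of the optimum by a per capita amount that is bounded away from zero.*

*(iii) $W$ equals the first best $\delta$ if and only if $x\ge\delta$, that is, $p\ge|E_0|/\big(|E_0|+(1+\delta\pi)E_1\big)$.*

*For the remaining priors:*

*(iv) The complete network is optimal for every $n$ if $p\le p^a$, and for all large $n$ if $p\ge p^m$.*

Part (i) determines $W$ up to the factor $\delta$. It also determines the loss $\delta-W$ up to the factor $1-\pi$, since this loss lies between $(1-\pi)(\delta-S)$ and $\delta-S$. The bounds therefore meet as $\delta\to1$ or $\pi\to0$.

Propositions 1(ii) and 4 together describe the trade-off between speed and precision.

**Corollary 1.** *Let $0<x<1$. In large populations, the smallest average probability of not learning the good state within $t$ periods, over all networks and admissible equilibria, lies asymptotically between $(1-\pi)\varepsilon(t)$ and $\varepsilon(t)$. It tends to zero if and only if $x\ge\delta^{2t-1}$.*

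For $x\ge\delta$ there is thus no trade-off in large populations. For smaller $x$ there is one, and with short periods the optimum resolves it in favor of precision.

**Corollary 2.** *Let $\delta=e^{-\nu\Delta}$ and $\pi=1-e^{-\lambda\Delta}$, fix $\ell\in(1,1+\lambda/\nu)$, and put $x_0=1-(\ell-1)\nu/\lambda$. Let $n\to\infty$ and then $\Delta\to0$.*

*(i) The first best tends to $1$, optimal welfare to $\sqrt{x_0}$, and welfare in the complete network to $x_0$. Connected networks of bounded diameter yield at most $x_0$ in the limit.*

*(ii) Along any sequence of networks and admissible equilibria with $\Delta\to0$ and per capita welfare tending to $\sqrt{x_0}$, the learning time $\Delta R_i$ of a uniformly drawn agent converges in probability to $\frac1{2\nu}\log\frac1{x_0}$.*

The ratio $1/\sqrt{x_0}$ between the best and the complete network is unbounded as the prior approaches the single-agent cut-off. By part (ii), all nearly optimal designs produce the same learning curve. Almost everybody hears nothing until a certain date and then learns the good state almost surely.

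### 6.1 A tree without equilibrium selection

The spider has many links, and we have so far selected a good equilibrium. Both features can be dispensed with, within the class of equilibria below, at the price of one period of delay. Let $r$ attain the maximum in $S$. Consider the tree with one hub, $\lfloor\sqrt n\rfloor$ legs of length $r$ attached to the hub, and all other agents attached to the hub as leaves.

**Proposition 7.** *Let $0<x<1$. On this tree, per capita welfare is at least $\delta S-o(1)$ as $n\to\infty$, uniformly over all open-loop equilibria and over all Nash equilibria with hidden efforts.*

Since $S\ge\delta\sqrt x$, the limit $\sqrt{x_0}$ of Corollary 2 is attained in all these equilibria. The tree has the same number of links as the star.

### 6.2 Numerical example

Take the values $\delta=0.9$, $\pi=0.2$ and $E_1=-E_0=1$ used in the figures of Wuggenig (2015). Then $p^a\approx0.263$ and $p^m=0.5$. Proposition 3 applies to every $n\ge5$, and the first best is approached for $p\ge1/2.18\approx0.459$.

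At $p=0.3$ we have $x=7/27$ and $S=B=\delta^7$. A spider with legs of length seven is then exactly optimal in the limit.

| Network and equilibrium | Per capita welfare as $n\to\infty$ |
|---|---|
| Complete network, symmetric open-loop equilibrium | $0.233$ |
| Complete network, any admissible equilibrium | at most $0.367$ |
| Optimal network | $0.478$ |
| First best | $0.900$ |

## 7 Discussion

For priors between the two cut-offs, we have bounded what any network can achieve and shown that simple networks come within one period of discounting of the bound. Three limitations should be stated. First, for fixed $\delta$ and $\pi$ the bounds in Proposition 6(i) do not always coincide, and we do not identify the optimal graph for each finite $n$. Second, our solution concept is Nash equilibrium. The upper bounds carry over to any refinement, but for the constructions with observed efforts we claim no more off the path than Remark 1. Third, with observed efforts we do not cover mixed equilibria or equilibria with infinitely many experiments.

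The last of these exclusions cannot be dropped. Ever smaller contributions can reward each other indefinitely, as in Lockwood and Thomas (2002). Keller, Rady and Cripps (2005) find a related effect in equilibria with infinitely many switches.

**Remark 2.** With observed efforts and $0<x<1$, pure Nash equilibria with infinitely many experiments approach the first best on the complete network as $n\to\infty$.

These equilibria require everybody to detect and punish arbitrarily small changes in one agent's effort forever. They have no counterpart with hidden efforts, where our results need no restriction on equilibria.

## A Appendix

**Proof of the claim in Section 2.4.** Suppose that agent $i$ has not heard of a breakthrough by the start of period $t$. By the triangle inequality, no agent whose report she has received knew of one at the date of that report. By induction on $t$, her history is the one without breakthroughs, so she exerts $a_i(t)$.

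It follows that a lucky experiment either yields a breakthrough or belongs to an agent who already knows of one. In the second case that breakthrough reaches $i$ no later than the experiment would have. Conversely, every breakthrough occurs either at a lucky experiment or at an agent who knows of an earlier breakthrough. Tracing back leads to a lucky experiment whose report reaches $i$ no later. This proves the claim.

In the bad state the agent follows her schedule. In the good state she follows it through period $R_i$ and exerts full effort afterwards. This gives (1). ■

**Proof of Lemma 1.** Let $z(t)=\prod_{s<t}(1-\pi a(s))$, so that $P(R_i\ge t)=G(t)z(t)$. Substituting $1-z(t)=\sum_{s<t}\pi a(s)z(s)$ into (1) and changing the order of summation gives

$$u_i=w_i+(1-\delta)\sum_{t\ge1}\delta^{t-1}a(t)\big[z(t)H(t)-\ell\big].\tag{A.1}$$

Consider first a schedule with values in $\{0,1\}$ and experiments at $t_1<t_2<\cdots$. Since $t_h\ge h$, the $h$-th experiment contributes

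$$\delta^{t_h-1}\big[(1-\pi)^{h-1}H(t_h)-\ell\big]\le\delta^{h-1}\gamma(h)^+$$

to the sum. For $h\le\tau$, equality holds if and only if $t_h=h$. For $h>\tau$, it holds if and only if $h=\tau+1$ and $(1-\pi)^\tau H(t_h)=\ell$. This proves the characterization for such schedules.

For a general schedule, replace the $a(t)$ by independent Bernoulli variables with means $a(t)$. The expectation of (A.1) is unchanged. So $a$ is optimal if and only if the rounded schedule is almost surely optimal, which is the stated condition.

(a) In a best response, $a(t)>0$ requires $H(t)\ge\ell$. Now apply (3).

(b) The first two cases follow from $\gamma(1)=\beta(x-w_i/\delta)$. In the third case $\tau=0$ and $H(1)=\ell$. If $H(t)=\ell$ for some $t\ge2$, then $H(1)=H(2)$. This forces $G\equiv1$ and $w_i=0$, contrary to $w_i=\delta x>0$.

(c) Choose an integer $K\ge1$ with $(1-\pi)^K(1+\beta)<\ell$. For $\kappa\in[0,K]$, consider the cut-off schedule $a^\kappa(t)=\min\{1,(\kappa-t+1)^+\}$. The values of $\kappa$ for which $a^\kappa$ is a best response form the set $\{\tau\}$ or $[\tau,\tau+1]$, which lies in $[0,K]$. Payoffs are continuous in the cut-offs, so Kakutani's theorem gives an equilibrium. Every best response has finitely many experiments, which gives admissibility. ■

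**Proof of Lemma 2.** We select one experiment $e$, belonging to an agent $k$, and a period $s$. Let $R'_l$ be defined like $R_l$ with $e$ deleted. We show that the choice can be made so that

$$P(R'_k\ge s)+\pi\sum_{h\ge1}\delta^hP(R'_k\ge s+h)\ge\ell\tag{A.2}$$

and

$$d_{ik}-s\le\rho-1.\tag{A.3}$$

*Observed efforts.* Say that $(l,t')$ *follows* $(j,t)$ if $t'\ge t+d_{jl}$. By the triangle inequality this is a strict partial order. Choose an experiment $(j,t_0)$ with $t_0-1+d_{ij}=\rho$. There are finitely many experiments, so there is an experiment $e=(k,s)$ that equals or follows $(j,t_0)$ and is followed by no experiment. Whether $e$ equals or follows $(j,t_0)$, we have

$$d_{ik}-s\le d_{ij}-t_0=\rho+1-2t_0\le\rho-1,$$

which is (A.3). Note also that $a_k(t)=0$ for $t>s$.

Let $k$ deviate by exerting no effort from period $s$ on until she hears of a breakthrough. Consider a pair $(l,t)$ that neither equals nor follows $e$. By transitivity, the same is true of every pair on which $l$ has a report at $t$. By induction on $t$, agent $l$ therefore either knows of a breakthrough at $t$ or exerts $a_l(t)$. This applies to every experiment other than $e$.

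Hence, after the deviation, $k$ learns the good state within $R'_k$ periods. Any reaction by others can only let her learn it earlier. Her deviation payoff is thus at least the value of (1) with $e$ deleted. Her equilibrium payoff exceeds that value by exactly

$$(1-\delta)\delta^{s-1}a_k(s)\Big[P(R'_k\ge s)+\pi\sum_{h\ge1}\delta^hP(R'_k\ge s+h)-\ell\Big].$$

This amount must be nonnegative, which gives (A.2).

*Hidden efforts.* Every agent's random schedule is almost surely a best response. Let $k$ minimize $d_{ik}$ among the agents who experiment with positive probability. By Lemma 1(b), she experiments in period 1 with positive probability. So $\rho=d_{ik}$, and (A.3) holds for any $s\ge1$.

Let $s$ be the last period at which her function $\gamma$ is nonnegative. By Lemma 1, her schedule consists of full effort in periods $1,\dots,s-1$ and at most one further experiment $e$, whose date and size may be random. For $t\ge s$ we have $P(R'_k\ge t)=(1-\pi)^{s-1}G(t)$. So $\gamma(s)\ge0$ is (A.2).

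*Conclusion.* In both regimes, let $A$ be the event that $e$ is lucky. It has probability at most $\pi$ and is independent of which other experiments are lucky. Also, $R_i=R_i'$ outside $A$. By (A.2) and (3),

$$E\delta^{(R'_k-s)^+}\le x.\tag{A.4}$$

The triangle inequality gives $R'_k\le R'_i+d_{ik}$. With (A.3), this yields $(R'_k-s)^+\le R'_i+\rho-1$, and the first bound follows from (A.4).

If the diameter is $D$, then $d_{kl}\le d_{il}+D-1$ for all $l$. Hence $(R'_k-s)^+\le R'_i+D-2$, which gives the second bound. ■

**Proof of Proposition 1.** If $R_i=\infty$ almost surely, all claims follow from (2). Otherwise $R'_i\ge R_i\ge\rho$, and Lemma 2 gives

$$u_i\le E\delta^{R_i}\le\pi\delta^\rho+(1-\pi)E\delta^{R'_i},\qquad E\delta^{R'_i}\le\min\{\delta^\rho,x\delta^{1-\rho}\}.\tag{A.5}$$

This proves (i). Using the second bound of Lemma 2 instead proves (iii).

Claim (ii) is trivial for $t<\rho$. For $t\ge\rho$,

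$$\delta^tP(R_i'\le t)\le E\delta^{R'_i}\le x\delta^{1-t},$$

so $P(R'_i>t)\ge\varepsilon(t)$. By independence, $P(R_i>t)\ge(1-\pi)P(R'_i>t)$. ■

**Proof of Proposition 2.** (i) The upper bound is Proposition 1(iii) with $D=1$. For large $n$, choose $\alpha\le1$ with $(1-\pi\alpha)^{n-1}=1-x$. If everybody uses $(\alpha,0,0,\dots)$, then $w_i=\delta x$. By Lemma 1(b) this is an equilibrium with payoffs $\delta x$.

(ii) An agent who experiments has $w_i\le\delta x$. If equality holds, then $u_i=w_i=\delta x$. Otherwise $\tau\ge1$, and $u_i$ equals the payoff from full effort in exactly the first $\tau$ periods. For this schedule, let $R'$ be her learning time without the last of these experiments. By $\gamma(\tau)>0$ and (3), $E\delta^{(R'-\tau)^+}\le x$, and so $E\delta^{R'}\le\delta x$. Now (2) gives

$$u_i\le\pi\delta+(1-\pi)\delta x-(1-x)\pi\delta=\delta x.\qquad■$$

**Proof of Proposition 3.** On the complete network all $R_i$ equal a common $R$, and $E\delta^R\le\pi\sum_{i,t}\delta^tEa_i(t)$ by the union bound. Summing (2) over agents and using Proposition 1(iii), we obtain

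$$nW^c_n\le(n-1+x)\,\delta\big(\pi+(1-\pi)x\big).$$

Now delete one link, and let $\delta\pi\le x<\pi$. Let the two unlinked agents exert full effort in period 1, with no other experiments. For these two agents, $w_i=\pi\delta^2\le\delta x$ and $\gamma(2)\le\beta x-\pi(1+\beta)<0$. For the others, $w_i=\delta(2\pi-\pi^2)>\delta x$. By Lemma 1 this is an equilibrium. By (1), its total payoff is

$$\delta\pi\big[(n-2)(2-\pi)+2x+2(1-\pi)\delta\big].$$

At $x=\delta\pi$ this exceeds the bound on $nW_n^c$ by

$$\delta\pi\big[(n-2)(1-\pi)(1-\delta)-(1-\delta)-\delta^2\pi(1-\pi)\big]>0 .$$

Continuity in $x$ completes the proof. ■

**Proof of Proposition 4 and Remark 1.** Use $m=\lceil\log n/|\log(1-\pi)|\rceil$ legs, so that $(1-\pi)^m\le1/n$.

*Case 1: $x<\delta^{2t-1}$.* Take an unbraced spider with legs of length $t$. Let every tip use $(\alpha,0,0,\dots)$, where $(1-\pi\alpha)^{m-1}=\varepsilon(t)$. For large $n$ we have $\alpha\le1$. Nobody else experiments.

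A tip has $w_i=\delta^{2t}(1-\varepsilon(t))=\delta x$. Every other agent is within distance $2t-1$ of all tips, and so has $w_i\ge x>\delta x$. By Lemma 1(b) this is an equilibrium. A core agent has $P(R_i>t)=(1-\pi\alpha)^m\le\varepsilon(t)$.

*Case 2: $x\ge\delta^{2t-1}$.* Let $L$ be the smallest integer with $\delta^{L-1}\le x$. Then $2\le L\le2t$ and $\delta^{L-2}>x$. Take legs of length $r=\lceil L/2\rceil\le t$, and brace the spider if $L$ is odd. Tips are then at distance $L$ from each other, and every other agent is within distance $L-1$ of all tips. Let the tips exert full effort in period 1, with no other experiments.

Put $y=1-(1-\pi)^{m-1}$. For large $n$ we have $\delta^{L-2}y>x$. An agent who is not a tip has $w_i\ge\delta^{L-1}y>\delta x$. A tip has $w_i=\delta^Ly<\delta x$ and, for $s\ge2$,

$$E\delta^{(Z_i-s)^+}\ge\delta^{L-2}y>x .$$

By Lemma 1(a) and (b) this is an equilibrium. A core agent has $P(R_i>t)=(1-\pi)^m\le1/n$.

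For Remark 1, disregard one tip. Every agent still hears from at least $m-2$ other tips within $2t$ periods in Case 1, and within $L$ periods in Case 2. For $s\ge2$, this bounds $E\delta^{(Z_i-s)^+}$ from below by a quantity that tends to $x/\delta$ in Case 1 and to $\delta^{L-2}$ in Case 2. Both limits exceed $x$. By (3) and (A.1), any effort after period 1 then lowers an uninformed agent's payoff. ■

**Proof of Proposition 5.** Take an unbraced spider with $m$ legs of length $r$, where $m$ is as in the previous proof, and add the volunteer. Note that $\delta^{r-1}>x$. Call the tips and the volunteer *workers*, and give all other agents the zero schedule.

Workers are at distance at least $r+1$ from each other. Whatever they do, each of them has $w_i\le\delta^{r+1}\le\delta x$. So the optimal cut-offs $\kappa$ that lie in $[1,K]$, with $K$ as in the proof of Lemma 1(c), form a nonempty closed interval. By Kakutani's theorem, the workers have mutually optimal schedules with full effort in period 1. It remains to show that all other agents have $w_i>\delta x$.

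A core agent has

$$w_i\ge\pi\delta+(1-\pi)\delta^r\big(1-(1-\pi)^m\big).$$

This gives the claimed payoff. It exceeds $\delta x$ for large $n$, because $\delta^r>\delta x$.

Now consider an agent on a leg at distance $h\in\{1,\dots,r-1\}$ from the core, and put $z=\delta^h$. She is at distance $r-h$ from her own tip, $h+1$ from the volunteer, and $r+h$ from the other tips. Let $I$ and $J$ indicate that the first-period experiments of her tip and of the volunteer are lucky. Since $\delta^{r-1}>x$,

$$w_i/\delta\ge\Psi(\pi)-(1-\pi)^{m-1},\qquad\Psi(\pi)=E\max\{Ix/z,\ Jz,\ xz\}.$$

The function $\Psi$ is nondecreasing in the common mean $\pi$ of the independent indicators $I$ and $J$. Put $\xi=\sqrt x$ and $\pi_0=\xi/(1+\xi)$, so that $\pi_0+(1-\pi_0)x=\xi$. Bound the maximum from below by its first entry if $I=1$, by its second if $I=0$ and $J=1$, and by its third otherwise. This gives

$$\Psi(\pi)\ge\Psi(\pi_0)\ge\pi_0\frac xz+(1-\pi_0)\xi z=\frac{\xi^3/z+\xi z}{1+\xi}\ge\frac{2\xi^2}{1+\xi}>x .$$

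Hence $w_i>\delta x$ for large $n$. ■

## B Welfare Analysis

**Proof of Proposition 6.** Equilibrium payoffs are nonnegative, since an agent can always wait for news. Admissible equilibria of two networks combine into one of their disjoint union. So $nW_n$ is superadditive, and the bounded sequence $W_n$ converges by Fekete's lemma.

(i) Proposition 1(i) gives $W_n\le B$, and clearly $B\le\pi\delta+(1-\pi)S$.

To see that $B\le M$, write $z=\delta^r$. If $z\le\sqrt x$, the $r$-th term in $B$ is at most $\sqrt x$. Otherwise it is at most $\pi z+(1-\pi)x/z$. This function is convex on $[\sqrt x,1]$, and its values at the endpoints are $\sqrt x$ and $\pi+(1-\pi)x$.

Proposition 4 gives $W_n\ge S-O(\log n/n)$. Choosing $t$ with $\delta^t\le\sqrt x<\delta^{t-1}$ shows that $S\ge\delta\sqrt x$. We now distinguish two cases.

- If $\pi<\sqrt x/(1+\sqrt x)$, then $M=\sqrt x>\pi+(1-\pi)x$. Hence $S\ge\delta M>\delta(\pi+(1-\pi)x)$.
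- Otherwise $M=\pi+(1-\pi)x$. Proposition 5 gives $W_n\ge\pi\delta+(1-\pi)\delta^r-O(\log n/n)$, and $\pi\delta+(1-\pi)\delta^r>\delta M$ because $\delta^r>\delta x$.

(ii) In both cases we have just shown that $W>\delta(\pi+(1-\pi)x)$. Now apply Proposition 2(i).

(iii) By (i), $W=\delta$ if and only if $S=\delta$. This holds if and only if $x\ge\delta$.

(iv) Let $p\le p^a$, so that $x\le0$. With observed efforts, the derivation of (A.4) does not use the sign of $x$. It shows that there is no experiment if $x<0$, and at most one per connected component if $x=0$. With hidden efforts, the same conclusion follows from Lemma 1(a) and $\tau=0$.

If $x<0$, all networks therefore yield zero. If $x=0$, then by (2) an experimenter earns at most $0$, and any other agent earns at most $\pi\delta$. Total welfare is thus at most $(n-1)\pi\delta$. The complete network attains this value with a single full experiment in period 1, which is an equilibrium by Lemma 1.

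Now let $p\ge p^m$, so that $\ell\le1$. Take $n$ so large that $q=(1-\pi)^n$ satisfies $q(1+n\beta)<\ell$. A planner who sees all outcomes at once can replicate any strategy profile on any network. Full effort by everybody in period 1 is optimal for her: it maximizes the current payoff, and she can simulate lower efforts by discarding breakthroughs at random.

After $n$ failures, a unit of effort in period $t$ costs $(1-\delta)\delta^{t-1}\ell$. It adds at most $(1-\delta)\delta^{t-1}q(1+n\beta)$ to the sum of all payoffs in the good state. So the planner stops. On the complete network this plan is an open-loop equilibrium, because $\gamma(1)>1-\ell\ge0$ and $\gamma(2)=q(1+\beta)-\ell<0$. ■

**Proof of Corollary 2.** We have $\delta\to1$, $\pi\to0$ and $x\to x_0$, so $M\to\sqrt{x_0}$. Part (i) follows from Propositions 6(i), 2(i) and 1(iii).

For (ii), every agent earns at most $M$. So all but a vanishing share of the agents have payoffs tending to $\sqrt{x_0}$. For these agents, (A.5) gives $u_i\le\delta^\rho$ and $u_i\le\pi+x\delta^{1-\rho}$, which forces $\delta^\rho\to\sqrt{x_0}$. Since $\delta^{R_i}\le\delta^\rho$ and $E\delta^{R_i}\ge u_i$, the variable $\delta^{R_i}=e^{-\nu\Delta R_i}$ tends to $\sqrt{x_0}$ in probability. ■

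**Proof of Proposition 7.** Let $m=\lfloor\sqrt n\rfloor$ and $\eta=m^{-1/2}$, and take $n$ so large that $\eta<\pi$. Call an agent *active* if she has a lucky experiment with probability greater than $\eta$. By Lemma 1(b), an agent either exerts full effort in period 1 with certainty or does not experiment after period 1. So the first-period experiment of an active agent is lucky with probability greater than $\eta$.

Suppose that at least $m$ agents are active. Every agent is within distance $r+1$ of each leaf attached to the hub. Every such leaf therefore has

$$w_i\ge\delta^{r+1}\big(1-(1-\eta)^{m-1}\big).$$

Suppose instead that fewer than $m$ agents are active. Then some leg contains no active agent. Its tip $j$ does not exert full effort in period 1 with certainty, so $w_j\ge\delta x$. Let $i$ be an inactive leaf attached to the hub. Every agent $k\ne i$ outside this leg satisfies $d_{jk}=d_{ik}+r-1$. The remaining agents other than $j$ are $i$ and the $r-1$ other members of the leg, and all of them are inactive. Hence

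$$\delta x\le w_j\le r\eta+\delta^{r-1}w_i .$$

In both cases, all but $O(\sqrt n)$ agents have

$$u_i\ge w_i\ge\min\{\delta^{r+1},x\delta^{2-r}\}-o(1)=\delta S-o(1).$$

The other agents have nonnegative payoffs. ■

**Proof of Remark 2.** Fix $C\ge1$ with $\beta e^{-\pi C}<\ell-1$. Let everybody use the schedule $a(1)=C/n$ and $a(t)=2^{-t}/n$ for $t\ge2$. After any observed deviation, everybody exerts no effort until a breakthrough is known.

Write $Q_t=P(R_i\ge t)$. By (1), $u_i=\sum_t\delta^{t-1}b_t$, where

$$b_t=\delta Q_t\big(1-(1-\pi a(t))^n\big)-(1-\delta)a(t)(\ell-Q_t).$$

For $n\ge C$ we have $Q_t\ge(1-\pi)^{C+1}$. So there is $b>0$ such that $b_t\ge b\,2^{-t}$ for all $t\ge2$ and all large $n$.

An agent who first deviates in period $t$ faces fixed schedules from then on. For large $n$ her function $H$ is at most $1+\beta(1-\pi C/n)^{n-1}<\ell$. By (A.1), her best such deviation is to exert no further effort. Its gain is at most

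$$\delta^{t-1}\big(\ell a(t)-\delta b_{t+1}\big),$$

which is negative for all $t$ once $n$ is large. The profile is thus a Nash equilibrium. Its payoff is at least $\delta(1-e^{-\pi C})-o(1)$, and $C$ can be taken arbitrarily large. ■

## References

Bimpikis, K., Drakopoulos, K. (2014), Disclosing information in strategic experimentation, *working paper*, Stanford University and Massachusetts Institute of Technology.

Board, S., Meyer-ter-Vehn, M. (2024), Experimentation in networks, *American Economic Review* 114: 2940-2980.

Bramoullé, Y., Kranton, R. (2007), Public goods in networks, *Journal of Economic Theory* 135: 478-494.

Heidhues, P., Rady, S., Strack, P. (2015), Strategic experimentation with private payoffs, *Journal of Economic Theory* 159: 531-551.

Immorlica, N., Mao, J., Slivkins, A., Wu, Z.S. (2018), Incentivizing exploration with selective data disclosure, arXiv:1811.06026.

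Keller, G., Rady, S., Cripps, M. (2005), Strategic experimentation with exponential bandits, *Econometrica* 73: 39-68.

Lockwood, B., Thomas, J. (2002), Gradualism and irreversibility, *Review of Economic Studies* 69: 339-356.

Manso, G., Pourbabaee, F. (2026), The impact of connectivity on the production and diffusion of knowledge, arXiv:2202.00729, version of November 2026.

Sgroi, D. (2002), Optimizing information in the herd: Guinea pigs, profits, and welfare, *Games and Economic Behavior* 39: 137-166.

Wuggenig, M. (2015), Learning faster or more precisely? Strategic experimentation in networks, *working paper*, Bonn Graduate School of Economics.
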